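# The Price of Adaptation in Counterfactual Inference with Support and Moment Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2026) evaluates identification in incomplete models by asking what some test could detect in a finite sample. That test may be tailored to the unknown distribution of the data. This paper asks how many more observations a single confidence set needs in order to do what all such tests do. I consider i.i.d. data, a Borel support restriction, $d$ Borel moment restrictions, and tests whose size is controlled in finite samples over the whole model. If one such test rejects a counterfactual value with $n$ observations, a projected empirical likelihood confidence set of fixed level excludes that value once its sample size $N$ is of order $n(d\log N+n)$, even when the parameter is infinite dimensional. The second term in parentheses can be replaced by $\sqrt{\log(|\Theta|+1)}$ when the parameter space $\Theta$ is finite. It can be replaced by $\sqrt{k(d+6)\log N+C}$ in a semialgebraic model with $k$ parameters, where $C$ depends on the model. For $d=0$, no procedure improves the first two bounds in the worst case by more than a constant factor. The same statistic attains optimal error exponents at every distribution. With one conditional moment restriction, by contrast, there is a model in which no procedure is consistent against all the distributions that tailored tests detect.

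## Introduction

Many structural models restrict the joint support of observed and latent variables and impose finitely many moment conditions. Li (2026) shows that a counterfactual can be treated as one more parameter of such a model. That paper also proposes a new benchmark for identification analysis: two hypotheses should be regarded as the same when no test can tell them apart in a finite sample.

This benchmark quantifies over all tests. A counterfactual value can be rejected at a distribution $F$ as soon as one test has power above its size at $F$, and that test may be designed with full knowledge of $F$. A researcher has no such knowledge and must commit to one confidence set. Is there a confidence set that excludes everything some test can reject? If so, how many more observations does it need? I call the ratio of the two sample sizes the *price of adaptation*.

The difficulty comes from the structural parameter. A counterfactual value corresponds to a union of models, one for each structural parameter that produces it. The union is not convex, and its members may depend discontinuously on a parameter that ranges over a noncompact or infinite-dimensional set. The usual power calculation relies on a uniform law of large numbers. It charges for the full dimension of the parameter, and it gives nothing when no uniform law holds.

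This paper makes two main contributions. First, it proves an oracle inequality that compares one projected empirical likelihood statistic with every test that is valid in finite samples. Beyond i.i.d. sampling and finitely many moments, only Borel measurability is assumed. The inequality shows that the structural parameter contributes the *square root* of its log-cardinality to the price of adaptation. Whatever the parameter space, it never contributes more than the competing test's own sample size. For models without moments, a lower bound shows that both rates are sharp in the worst case. Projection is then optimal up to a constant among all procedures.

Second, the paper determines what happens at the two extremes. With finitely many moments, there is no price in terms of error exponents. With a conditional moment restriction, the price can be infinite.

The closest earlier argument is in property testing. For classes of Boolean functions on a finite domain, Goldreich and Ron (2016) turn a distribution-free tester with $n$ observations into a one-sided tester with $\tilde O(n^2)$ observations; see also Blais, Ferreira Pinto and Harms (2021). When $d=0$, my quadratic bound is essentially their resampling argument. To my knowledge, the square-root bounds are new even for $d=0$. Their proof uses the conditioning device known as pinning (Montanari 2008; Raghavendra and Tan 2012). The lower bound uses limited independence, as in Goldreich, Goldwasser and Ron (1998).

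Larsson, Ramdas and Ruf (2026) characterize when a nontrivial test exists. Ramdas (2026) shows that one sequential test has power one against a family of alternatives exactly when countably many finite-sample tests separate that family from the null. Ramdas (2026) and Degenne and Serré (2026) also attain the optimal growth rate of Ram and Ramdas (2026) with a single procedure, under weak lower semicontinuity or for separable or dominated families of alternatives. The results here cover arbitrary Borel unions of finite moment models and all alternatives, with none of these conditions, and they compare sample sizes nonasymptotically.

In econometrics, Bugni, Canay and Shi (2017) and Kaido, Molinari and Stoye (2019) reduce the conservativeness of projection by asymptotic methods. Li and Henry (2022) obtain finite-sample validity when the latent distribution is parametric. Kitamura (2001), Canay (2010), and Kitamura, Santos and Shaikh (2012) prove large-deviation optimality of empirical likelihood under regularity conditions. The version of the statistic used here, which may place mass outside the sample, needs none of them.

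*Notation.* If $\phi$ has $n$ arguments, $\mathbb E_Q\phi$ is its expectation under $Q^n$. The empirical distribution of a tuple $z$ is $F_z$, and that of the sample $Z_1,\dots,Z_N$ is $F_N$. Relative entropy is $D(\cdot\|\cdot)$.

*Overview.* Section 1 defines the model and the confidence set. Section 2 gives upper and lower bounds on the price of adaptation. Section 3 treats error exponents and conditional moments, and Section 4 concludes. Proofs are in the Appendix.

## 1. Theoretical Framework

### 1.1 Model and tests

As in Li (2026), the observed variable $Z\in\mathcal Z$ and the latent variable $U\in\mathcal U$ satisfy

$$\mathbb P[(U,Z)\in\Gamma(\theta)]=1,\qquad \mathbb E[r(U,Z;\theta)]=0.\tag{1}$$

The model is taken to be already augmented. Thus $U$ includes the counterfactual outcomes, and the counterfactual parameter is a function $\tau(\theta)$.

**Assumption 1.** The spaces $\mathcal U$ and $\mathcal Z$ are Polish, and $\Theta$ is a Borel subset of a Polish space. The set $\{(u,z,\theta):(u,z)\in\Gamma(\theta)\}$ is Borel. The map $\tau$ is Borel with values in a Polish space. The map $r$ is Borel with values in $\mathbb R^d$, where $0\le d<\infty$. Observations are i.i.d.

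Let $\mathcal F_\theta$ be the set of $Z$-marginals of distributions that satisfy (1). For a counterfactual value $\xi$, put

$$\Theta_\xi=\tau^{-1}(\xi),\qquad \mathcal P_\xi=\bigcup_{\theta\in\Theta_\xi}\mathcal F_\theta .$$

Then $\xi$ is in the identified set at $F$ exactly when $F\in\mathcal P_\xi$.

**Definition 1.** A *test of $\xi$* is a universally measurable map $\phi:\mathcal Z^n\to[0,1]$. Its size is $a=\sup_{G\in\mathcal P_\xi}\mathbb E_G\phi$, and its type II error at $F$ is $b=\mathbb E_F[1-\phi]$. The *oracle sample size* $n^*(F,\xi)$ is the least $n$ for which some test has $a\le1/10$ and $b\le1/10$.

The test that attains $n^*(F,\xi)$ may depend on $F$.

### 1.2 A projected confidence set

For $z\in\mathcal Z^N$, define

$$T(z;\theta)=N\inf_H D(F_z\|H_Z),$$

where $H$ ranges over the finitely supported distributions that satisfy (1), and $H_Z$ is the $Z$-marginal. Unlike in ordinary empirical likelihood, $H_Z$ may charge points outside the sample. Let

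$$T_N(\xi)=\inf_{\theta\in\Theta_\xi}T(Z_1,\dots,Z_N;\theta),\qquad \rho_N=d\log\big(e(N+1)\big),$$

and, for $\alpha\in(0,1)$,

$$C_N=\{\xi:\ T_N(\xi)<\rho_N+\log(1/\alpha)\}.$$

This is the projection of a confidence set for $\theta$. Its critical value depends on the model only through $d$.

The statistic can be written in terms of a support function. Let $L(\theta)$ be the largest linear subspace of the convex cone generated by $0$ and the values of $r(\cdot;\theta)$ on $\Gamma(\theta)$. Define

$$\begin{aligned}
\Gamma^\circ(\theta)&=\{(u,z)\in\Gamma(\theta):r(u,z;\theta)\in L(\theta)\},\\
\Lambda(\theta)&=\{\lambda\in L(\theta):\lambda^\top r(\cdot;\theta)\le1\text{ on }\Gamma^\circ(\theta)\},\\
e_\lambda(z;\theta)&=1-\sup\{\lambda^\top r(u,z;\theta):(u,z)\in\Gamma^\circ(\theta)\}.
\end{aligned}$$

Passing from $\Gamma$ to $\Gamma^\circ$ plays the role of Li's reduction: it imposes the support restrictions implied by the moments. Call $z$ *inadmissible* for $\theta$ if no $u$ has $(u,z)\in\Gamma^\circ(\theta)$. In that case $e_\lambda(z;\theta)=\infty$.

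**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) If some $z_i$ is inadmissible, then $T(z;\theta)=\infty$. Otherwise*

$$T(z;\theta)=\sup_{\lambda\in\Lambda(\theta)}\sum_{i=1}^N\log e_\lambda(z_i;\theta).$$

*(ii) If $F\in\mathcal P_\xi$, then for every $s>0$,*

$$\mathbb P_F[T_N(\xi)\ge\rho_N+s\text{ for some }N]\le e^{-s}.$$

*In particular, $\mathbb P_F[\xi\in C_N\text{ for all }N]\ge1-\alpha$.*

Proposition 1 adapts known tools to latent variables. For the duality, see Honda and Takemura (2010) and Degenne and Serré (2026). For the critical value, see Cover (1991) and Agrawal, Juneja and Koolen (2021). The new results concern power.

## 2. The Price of Adaptation

### 2.1 An oracle inequality

Call the model *definable* if $\mathcal U$ and $\mathcal Z$ are Euclidean, $\Theta\subseteq\mathbb R^k$, and $\Theta$, $\Gamma$ and $r$ are definable in an o-minimal expansion of the real field. This covers models built from polynomials, indicators, exponentials and logarithms. Li's entry game and interval regression are examples.

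**Theorem 1.** *Suppose Assumption 1 holds. Fix $F$, $\xi$, and a test of $\xi$ with $n$ observations, size $a$, and type II error $b$ at $F$. For all $N\ge2n$ and $t>0$,*

$$(1-a)\,\mathbb P_F[T_N(\xi)<t]\ \le\ b+\sqrt{\frac{n(t+2\rho_N+3)}{N}}+\frac{2n\Delta+1}{N},\tag{2}$$

*where $\Delta$ can be any of the following.*

*(i) In every model, $\Delta=n/4$.*

*(ii) If $\Theta_\xi$ is finite, $\Delta=\sqrt{\log(|\Theta_\xi|+1)}$.*

*(iii) If the model is definable, $\Delta=\sqrt{k(d+6)\log N+C}$, where $C$ depends only on the model.*

*(iv) If $d=0$ and the projections of the sets $\Gamma(\theta)$ on $\mathcal Z$ form a class of VC dimension $V$, $\Delta=\sqrt{V\log(N^3+1)+1}$.*

The proof does not show that $T_N$ is close to a population criterion. It shows that whenever $T_N$ tends to be small, $F^n$ is close to a mixture of products of distributions that nearly satisfy the model. No valid test can then have high power.

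For part (i), the mixture is obtained by resampling the data. For the other parts, I condition only on a parameter value that fits the sample and on a suitable number of the observations. The fitted value carries at most $\log(|\Theta_\xi|+1)$ units of information. Its first-order effect is to shift the distribution of each observation toward the model, and the mixture absorbs this shift. Only the correlation it induces between observations remains. That effect is of second order, which explains the square root.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(i) There is a universal constant $K$ with the following property. If $n=n^*(F,\xi)$ is finite and*

$$N\ge Kn\big(1+\log(1/\alpha)+d\log N+\Delta\big),$$

*with $\Delta$ as in Theorem 1, then $\mathbb P_F[\xi\notin C_N]\ge2/3$.*

*(ii) If some test of $\xi$ has $a+b<1$ at $F$, then almost surely $\xi\notin C_N$ for all large $N$. Otherwise $\mathbb P_F[\xi\in C_N\text{ for all }N]\ge1-\alpha$.*

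Part (ii) says that one procedure attains Li's benchmark at every distribution. Whenever Li's indistinguishability property holds, the projection of the moment closure falls under the second case.

*Remark 1.* Power against $\xi$ cannot be established one $\theta$ at a time. Let $X,Y\in[-1,1]$, impose $\mathbb E[Y-\xi-\beta X]=0$ with $\beta\in\mathbb R$, and suppose $\mathbb E_FX=0$. Each pair $(\xi,\beta)$ with $\xi\neq\mathbb E_FY$ can be rejected. Yet adding an arbitrarily small atom at $X=1$ makes every $\xi$ compatible with the model, so no value of $\xi$ can be rejected. This is the phenomenon studied by Dufour (1997).

*Remark 2.* Competing tests must control size over $\mathcal P_\xi$. The proof uses this only at finitely supported distributions. If $\Lambda(\theta)=\{0\}$, as can happen with unbounded moments, the moments do not enter $T(\cdot;\theta)$ beyond $\Gamma^\circ(\theta)$. This reflects the impossibility result of Bahadur and Savage (1956). A maintained bound such as $\mathbb E\|Z\|^4\le B$ can be added to (1) as one more moment with a nonnegative latent slack. The comparison is then with all tests that are valid under that bound.

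### 2.2 Lower bounds

The next result shows that the term $\Delta$ is not an artifact of projection.

**Theorem 2.** *There is a universal constant $K'$ such that, for each integer $m\ge1$, some model with $d=0$ and $\log|\Theta|\le K'm$ has a value $\xi$ with the following property. Let $n\ge28\sqrt m$ and $N\le n\sqrt m/560$. For every test $\phi$ of $\xi$ with $N$ observations and size at most $\alpha$, there is an $F$ such that*

$$n^*(F,\xi)\le n\qquad\text{and}\qquad\mathbb E_F\phi\le\alpha+0.06 .$$

Every confidence set defines such a test. Taking $m$ of order $\min\{n^2,\log|\Theta|\}$ and applying Corollary 1 gives the following conclusion. For pure support models at conventional levels, the worst-case price of adaptation has the exact order

$$1+\min\big\{n,\sqrt{\log|\Theta|}\big\}.$$

*Remark 3.* The term $d$ cannot be removed either. Let $U$ be uniform on $d$ points, and suppose $\mathbb P[Z\ne U]\le\epsilon_1$. This model has one parameter value and $d$ moments, one of which has a slack variable. It says that $F$ is within total variation $\epsilon_1$ of uniform. If the distance is at least $\epsilon_2>\epsilon_1$, then $n^*$ is bounded by a constant, since one can count visits to the set where $F$ exceeds the uniform distribution. For suitable constants $\epsilon_1<\epsilon_2$, Valiant and Valiant (2011) show that a single test separating the two cases, with errors at most $1/3$, needs at least a constant times $d/\log d$ observations.

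## 3. Error Exponents and Conditional Moments

### 3.1 Error exponents

Following Ram and Ramdas (2026), define the best rate at which evidence against $\xi$ can grow under $F$:

$$d_\star(F,\xi)=\sup\Big\{\tfrac1n\,\mathbb E_F\log E:\ n\ge1,\ E:\mathcal Z^n\to[0,\infty],\ \sup_{G\in\mathcal P_\xi}\mathbb E_GE\le1\Big\}.$$

**Theorem 3.** *Suppose Assumption 1 holds, and fix $\xi$.*

*(i) For every $F$, $\liminf_N T_N(\xi)/N\ge d_\star(F,\xi)$ almost surely.*

*(ii) Let $\eta>0$. The test that rejects when $T_N(\xi)\ge N\eta$ has size at most $e^{\rho_N-N\eta}$. Let $(\phi_n)$ be any tests of $\xi$ whose sizes satisfy $\limsup_n n^{-1}\log a_n<-\eta$. Then, for every $F$,*

$$\limsup_{N\to\infty}\frac1N\log\mathbb P_F[T_N(\xi)<N\eta]\ \le\ \liminf_{n\to\infty}\frac1n\log\mathbb E_F[1-\phi_n].$$

Part (ii) is optimality in the sense of Hoeffding (1965). It requires no compactness of $\Theta$, no continuity of $r$, and no smoothing of the rejection regions.

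### 3.2 Conditional moments

All of the upper bounds use the finiteness of $d$. To see that this matters, consider

$$Y=g(X)+\sigma U,\qquad U\in\{-1,1\},\qquad\mathbb E[U\mid X]=0,\tag{3}$$

where $X\in[0,1]$, $g$ is continuous, and $\sigma\ge0$. The counterfactual removes the shock, so that $\tilde Y=g(X)$. Its parameter is $\mathbb P[\tilde Y\ne Y]=\mathbf 1\{\sigma>0\}$. For continuous $f$, let $F_f$ be the distribution under which $X$ is uniform and $Y=f(X)$.

**Theorem 4.** *In model (3), $n^*(F_f,1)\le4$ for every continuous $f$. Yet for every sequence $(\phi_N)$ of tests of $\xi=1$ with size at most $\alpha$, some continuous $f$ has $\liminf_N\mathbb E_{F_f}\phi_N\le\alpha$.*

The conditional restriction is equivalent to $\mathbb E[UX^j]=0$ for all $j\ge0$. Theorem 1 applies to every finite subset of these moments, but its conclusion fails for the whole collection.

## 4. Discussion

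Finite-sample distinguishability is defined through tests that a researcher could not choose without knowing the distribution of the data. With finitely many moments, one confidence set reproduces all of their rejections. The structural parameter can be arbitrarily complex, and it at most squares the required sample size. With conditional moments, the benchmark may be out of reach of any single procedure.

Some questions remain open. I do not know whether the logarithmic factors in Theorem 1 are needed. The constants have not been optimized, and the results say nothing about the cost of computing the infimum over $\Theta_\xi$. The comparison also does not cover procedures that are valid only asymptotically.

## Appendix A. Preliminaries

**Measurability.** For a given number of atoms of $H$, both the restrictions (1) and $D(F_z\|H_Z)$ are Borel in $z$, $\theta$, the atoms and the weights. Hence the strict sublevel sets of $T$ and $T_N(\xi)$ are analytic, and both statistics are universally measurable. Integration against a Borel kernel preserves universal measurability (Bertsekas and Shreve 1978, Chapter 7). Given $F$, a test has a Borel minorant that equals it $F^n$-almost everywhere, so competing tests can be taken to be Borel.

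**Entropy.** I use Pinsker's inequality $\mathrm{TV}\le\sqrt{D/2}$ and the variational inequality

$$\mathbb E_Qh\le D(Q\|G)+\log\mathbb E_Ge^h\qquad(h\text{ bounded}).\tag{4}$$

I also use Sanov's theorem (Dembo and Zeitouni 1998, Section 6.2). The sublevel sets of $D(\cdot\|F)$ are weakly compact, and for weakly closed $A$,

$$\limsup_N N^{-1}\log\mathbb P_F[F_N\in A]\le-\inf_{Q\in A}D(Q\|F).$$

**U-statistics.** For Borel $h:\mathcal Z^n\to[0,1]$, let $\mathsf U_N(h)$ be the average of $h$ over $n$-tuples of observations with distinct indices. Then $|\mathsf U_N(h)-\mathbb E_{F_N}h|\le n^2/(2N)$, and $\mathsf U_N(h)\to\mathbb E_Fh$ almost surely. For $s>0$, Hoeffding (1963, Section 5) gives

$$\mathbb P_F[\mathsf U_N(h)>\epsilon]\le\big(e^{-s\epsilon}\,\mathbb E_Fe^{sh}\big)^{\lfloor N/n\rfloor}.\tag{5}$$

**Definability.** A definable family of nonempty sets has a definable selection (van den Dries 1998, Chapter 6). For a definable family of subsets of $\mathbb R^k$, there is a constant $C'$ such that any $s\ge1$ members generate at most $C's^k$ nonempty Boolean atoms (Aschenbrenner et al. 2016).

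## Appendix B. Proof for Proposition 1

Fix $\theta$ and omit it from the notation. Let $\pi$ be the uniform distribution on $\Lambda$ within its affine hull. The proof rests on two lemmas, which are proved afterward.

**Lemma B.1.** *Every $H$ satisfying (1) is concentrated on $\Gamma^\circ$. If $\Gamma^\circ\ne\emptyset$, then $0$ is interior, relative to $L$, to the convex hull $B$ of $r(\Gamma^\circ)$. In all cases $\Lambda$ is compact and convex and contains $0$.*

**Lemma B.2.** *If $z_1,\dots,z_N$ are admissible, then*

$$\sup_{\lambda\in\Lambda}\prod_ie_\lambda(z_i)\le e^{\rho_N}\int\prod_ie_\lambda(z_i)\,\pi(d\lambda).$$

*Proof of Proposition 1.* (i) By Lemma B.1, no feasible $H$ charges an inadmissible point. This gives the first claim, so suppose all $z_i$ are admissible.

If $H$ is feasible and $\lambda\in\Lambda$, then $\mathbb E_He_\lambda(Z)\le\mathbb E_H[1-\lambda^\top r]=1$. Jensen's inequality gives $\mathbb E_{F_z}\log e_\lambda\le D(F_z\|H_Z)$. Thus $T$ is at least the stated supremum.

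For the reverse inequality, let $y_j$ be the distinct values in $z$, with frequencies $p_j$. Consider the vectors $(H_Z\{y_j\})_j$ as $H$ ranges over finitely supported feasible distributions. The closure of this set is compact and convex. Because $0$ is interior to $B$, each point of $\Gamma^\circ$ is an atom of some such $H$, so the set contains a strictly positive vector.

Let $w$ maximize $\sum_jp_j\log w_j$ over the closure. Then $T(z)=N\sum_jp_j\log(p_j/w_j)$. Put $f(y_j)=p_j/w_j$ and $f=0$ elsewhere. The first-order condition at $w$ says that $\mathbb E_Hf(Z)\le1$ for every finitely supported feasible $H$.

For $x\in B$, let $v(x)$ be the supremum of $\mathbb E_Hf(Z)$ over finitely supported $H$ on $\Gamma^\circ$ with $\mathbb E_Hr=x$. The function $v$ is bounded and concave, and $v(0)\le1$. It therefore has a supergradient $-\lambda\in L$ at $0$. Taking point masses gives

$$0\le f(y)\le1-\lambda^\top r(u,y)\qquad\text{for all }(u,y)\in\Gamma^\circ .$$

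Hence $\lambda\in\Lambda$ and $e_\lambda\ge f$, which proves (i).

(ii) Take $\theta\in\Theta_\xi$ and i.i.d. pairs $(U_i,Z_i)$ that satisfy (1), with $Z_i\sim F$. By Lemma B.1,

$$M_N=\int\prod_{i\le N}\big(1-\lambda^\top r(U_i,Z_i)\big)\,\pi(d\lambda)$$

is a nonnegative martingale with mean one. Part (i) and Lemma B.2 give $e^{T_N(\xi)-\rho_N}\le M_N$. Ville's inequality completes the proof. ∎

*Proof of Lemma B.1.* Let $\mathcal K$ be the cone that defines $L$. If $x,y\in\mathcal K$ and $x+y\in L$, then $-x=y-(x+y)\in\mathcal K$, so $x\in L$. It follows that $\mathcal K\setminus L$ is convex and is preserved by adding elements of $\mathcal K$.

The mean of an integrable random vector in a convex subset of $\mathbb R^d$ belongs to that set. If $H(\Gamma\setminus\Gamma^\circ)>0$, the conditional mean of $r$ on this event lies in $\mathcal K\setminus L$. Then so does $\mathbb E_Hr$, which contradicts $\mathbb E_Hr=0$.

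Each nonzero element of $L$ is a positive combination of values of $r$, and these values lie in $L$ by the first paragraph. So $L=\{0\}$ if $\Gamma^\circ$ is empty. Otherwise $r(\Gamma^\circ)$ positively spans $L$, and $0$ is interior to $B$ relative to $L$. Hence the closed convex set $\Lambda$ is bounded. ∎

*Proof of Lemma B.2.* The case $d=0$ is trivial. Otherwise put $\epsilon=1/(N+1)$ and fix $\lambda^*\in\Lambda$. Each map $\lambda\mapsto e_\lambda(z_i)$ is concave and nonnegative. Thus $e_\lambda\ge(1-\epsilon)e_{\lambda^*}$ on $(1-\epsilon)\lambda^*+\epsilon\Lambda$. This set has $\pi$-measure at least $\epsilon^d$, and $(1-\epsilon)^N\ge e^{-1}$. ∎

## Appendix C. Proof for Theorem 1 and Corollary 1

Let $\phi$ be the competing test. For $z\in\mathcal Z^m$ and $\theta\in\Theta_\xi$, Pinsker's inequality for $n$-fold products gives

$$\mathbb E_{F_z}\phi\le a+\sqrt{\frac{n\,T(z;\theta)}{2m}}.\tag{6}$$

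The theorem rests on four lemmas, which are proved at the end of this appendix.

**Lemma C.1 (subsampling).** *Let $z\in\mathcal Z^N$, and let $S$ be a uniformly random subset of $\{1,\dots,N\}$ of size $m\ge1$. Then $\mathbb E\,T(z_S;\theta)\le T(z;\theta)+2\rho_N$.*

**Lemma C.2 (averaging).** *Let $Y$ be a random element of $\mathcal Z^m$ whose coordinates all have distribution $Q$, with any dependence. For $\theta\in\Theta_\xi$,*

$$\mathbb E_Q\phi\le a+\sqrt{n\,\mathbb E\,T(Y;\theta)/(2m)}.$$

**Lemma C.3 (pinning).** *Let $Z_1,\dots,Z_N$ be i.i.d. with $N\ge2n$, and let $W$ be a symmetric function of them with at most $e^h$ values. There is a $j\le N/2$ with the following property. Put $\mathcal V=(W,Z_1,\dots,Z_j)$, and let $Q$ be the conditional distribution of $Z_{j+1}$ given $\mathcal V$. Then*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Z_{j+1},\dots,Z_{j+n}\mid\mathcal V),\,Q^n\big)\le2n\sqrt h/N .$$

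**Lemma C.4 (discretization).** *Suppose the model is as in case (iii) or (iv), with the corresponding $\Delta$. Let $N\ge2$ and $t\le N$, and let $E\subseteq\mathcal Z$ have at most $N^3$ points. There is a finite $\Theta'\subseteq\Theta_\xi$ with $\log(|\Theta'|+1)\le\Delta^2$ such that, for all $z\in E^N$,*

$$\inf_{\theta\in\Theta_\xi}T(z;\theta)<t\quad\Longrightarrow\quad\min_{\theta\in\Theta'}T(z;\theta)\le t+3 .$$

*Proof of Theorem 1.* If $t>N$, the right side of (2) exceeds one, so assume $t\le N$.

**Step 1: case (i).** On the event $T_N(\xi)<t$, inequality (6) gives

$$\mathbb E_{F_N}[1-\phi]\ge1-a-\sqrt{nt/(2N)}.$$

The left side is nonnegative and has expectation at most $b+n^2/(2N)$. Taking expectations proves (2) with $\Delta=n/4$.

**Step 2: case (ii).** I prove that, for every finite $\Theta'\subseteq\Theta_\xi$, every $F$ and every $s>0$,

$$(1-a)\,\mathbb P_F(A)\le b+\sqrt{\frac{n(s+2\rho_N)}N}+\frac{2n\sqrt h}{N},\tag{7}$$

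where $A=\{\min_{\theta\in\Theta'}T(Z_1,\dots,Z_N;\theta)\le s\}$ and $h=\log(|\Theta'|+1)$.

Order $\Theta'$. On $A$, let $W$ be the first $\theta$ with $T\le s$. Off $A$, let $W$ be an extra symbol. Take $j$, $\mathcal V$ and $Q$ from Lemma C.3. Since $(Z_{j+1},\dots,Z_{j+n})$ has distribution $F^n$,

$$b\ge\mathbb E\big[1-\mathbb E_Q\phi\big]-\frac{2n\sqrt h}N\ge\mathbb E\big[\mathbf 1_A(1-\mathbb E_Q\phi)\big]-\frac{2n\sqrt h}N .$$

Let $Y=(Z_{j+1},\dots,Z_N)$, which has at least $N/2$ coordinates. Given $\mathcal V$, each of them has distribution $Q$, by symmetry. The event $A$ is determined by $\mathcal V$. On $A$, Lemma C.2 applied conditionally gives

$$\mathbb E_Q\phi\le a+\sqrt{n\,\mathbb E[T(Y;W)\mid\mathcal V]/N}.$$

Because $W$ is symmetric, the joint distribution of $W$ and $F_Y$ is unchanged if $Y$ is replaced by a uniformly random subsample of the same size. Lemma C.1 therefore gives $\mathbb E[\mathbf 1_AT(Y;W)]\le s+2\rho_N$. Jensen's inequality now yields (7). Case (ii) follows with $\Theta'=\Theta_\xi$ and $s=t$.

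**Step 3: cases (iii) and (iv).** Let $\tilde F$ be the empirical distribution of $N^3$ independent draws from $F$. Apply Lemma C.4 to its support, and apply (7) to $\tilde F$ with $s=t+3$. This gives

$$(1-a)\,\mathbb P_{\tilde F}[T_N(\xi)<t]\le\mathbb E_{\tilde F}[1-\phi]+\sqrt{\frac{n(t+2\rho_N+3)}N}+\frac{2n\Delta}N .$$

Among $N$ draws from $\tilde F$, an index is repeated with probability at most $1/(2N)$. Given that none is repeated, the draws are unconditionally i.i.d. from $F$. The same holds for $n$ draws. Averaging over $\tilde F$ therefore proves (2). ∎

*Proof of Corollary 1.* (i) Put $t=\rho_N+\log(1/\alpha)$. For large $K$, each of the last two terms of (2) is at most $1/10$. Hence $0.9\,\mathbb P_F[\xi\in C_N]\le0.3$.

(ii) Suppose $a+b<1$. Since $\mathbb E_{F_N}\phi\to1-b$ almost surely, (6) gives

$$\liminf_N T_N(\xi)/N\ge2(1-a-b)^2/n>0 .$$

The critical value is $O(\log N)$, so $\xi$ is eventually excluded.

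If there is no such test, every test has power at most its size. Apply this to the test that rejects when $\xi\notin C_N$ for some $N\le N_0$. Its size is at most $\alpha$ by Proposition 1. Then let $N_0\to\infty$. ∎

*Proof of Lemma C.1.* Assume $T(z;\theta)<\infty$. If $d=0$, both statistics vanish. Otherwise put $s=m/N$. The identity $e_{s\lambda}=1-s+se_\lambda$ gives

$$e^{T(z;\theta)}\ge\prod_ie_{s\lambda}(z_i)=\sum_{S'}s^{|S'|}(1-s)^{N-|S'|}\prod_{i\in S'}e_\lambda(z_i)\ge\frac1{N+1}\,\mathbb E\prod_{i\in S}e_\lambda(z_i).$$

The last step keeps only the subsets of size $m$ and uses that $m$ is a mode of the binomial distribution. Integrate against $\pi$ and apply Lemma B.2 to obtain

$$\mathbb E\,e^{T(z_S;\theta)}\le(N+1)\,e^{\rho_N+T(z;\theta)}.$$

Conclude by Jensen's inequality and $\log(N+1)\le\rho_N$. ∎

*Proof of Lemma C.2.* Concatenate $J$ independent copies of $Y$ into a tuple $\bar Y$. By Proposition 1(i), $T$ is subadditive under concatenation, so $\mathbb E\,T(\bar Y;\theta)\le J\,\mathbb E\,T(Y;\theta)$. Then (6) and Jensen's inequality give

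$$\mathbb E\big[\mathbb E_{F_{\bar Y}}\phi\big]\le a+\sqrt{n\,\mathbb E\,T(Y;\theta)/(2m)}.$$

With probability at least $1-n^2/(2J)$, $n$ draws from $F_{\bar Y}$ come from different copies. In that case they are i.i.d. from $Q$. Let $J\to\infty$. ∎

*Proof of Lemma C.3.* Write $I$ for mutual information. For $0\le i<N$, independence of the observations gives

$$\delta_i:=I(W;Z_{i+1}\mid Z_1,\dots,Z_i)=I\big((W,Z_1,\dots,Z_i);Z_{i+1}\big).$$

The first expression shows that $\sum_i\delta_i\le h$. The second, together with symmetry, shows that $\delta_i$ is nondecreasing.

Put $J=\lfloor N/(2n)\rfloor$, so that $J\ge N/(4n)$ and $Jn\le N/2$. Then $\delta_{Jn}\le h/(N-Jn)\le2h/N$. Hence some $j\in\{0,n,\dots,(J-1)n\}$ satisfies

$$\delta_{j+n}-\delta_j\le\frac{2h}{NJ}\le\frac{8nh}{N^2}.$$

By the chain rule and symmetry, $I(Z_{j+i+1};Z_{j+1},\dots,Z_{j+i}\mid\mathcal V)=\delta_{j+i}-\delta_j$. Summing over $i<n$ gives

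$$\mathbb E\,D\big(\mathrm{Law}(Z_{j+1},\dots,Z_{j+n}\mid\mathcal V)\,\big\|\,Q^n\big)\le\frac{8n^2h}{N^2}.$$

Apply the inequalities of Pinsker and Jensen. ∎

*Proof of Lemma C.4.* In case (iv), $T(z;\theta)$ depends only on the trace on $E$ of the projection of $\Gamma(\theta)$. By Sauer's lemma there are at most $(N^3+1)^V$ traces. Choose one element of $\Theta_\xi$ for each trace that occurs.

Now consider case (iii). By Carathéodory's theorem, $L(\theta)$ is definable. So are $\Lambda(\theta)$ and $e_\lambda(y;\theta)$.

There are points $v_0(\theta),\dots,v_d(\theta)\in\Lambda(\theta)$ such that every element of $\Lambda(\theta)$ has the form

$$\lambda(x,\theta)=v_0+\sum_{i=1}^dx_i(v_i-v_0),\qquad x\in[-1,1]^d .$$

To see this, take a simplex of maximal volume in $\Lambda(\theta)$, within its affine hull, and repeat $v_0$ as needed. By definable selection, these points can be chosen definably in $\theta$.

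Put $\epsilon=1/(N+1)$. Let $\mathcal X$ be the grid in $[-1,1]^d$ whose coordinates are multiples of $\epsilon/d$; it is a single point if $d=0$. Define

$$g_x(y;\theta)=\epsilon+(1-\epsilon)\,e_{\lambda(x,\theta)}(y;\theta)\quad\text{if }\lambda(x,\theta)\in\Lambda(\theta),$$

and $g_x(y;\theta)=1$ otherwise. I claim that

$$T(z;\theta)-2\le\max_{x\in\mathcal X}\sum_i\log g_x(z_i;\theta)\le T(z;\theta).\tag{8}$$

If some $z_i$ is inadmissible, all three expressions are infinite. Otherwise the upper bound holds because $g_x$ equals either $1$ or $e_{(1-\epsilon)\lambda(x,\theta)}$.

For the lower bound, take $\lambda=\lambda(x,\theta)\in\Lambda(\theta)$. Round each coordinate of $(1-\epsilon)x$ up to the grid, and call the result $x'$. Then $\lambda(x',\theta)=(1-\epsilon)\lambda+\epsilon\mu$ for some $\mu$ in the convex hull of the $v_i$. Concavity gives $g_{x'}\ge(1-\epsilon)^2e_\lambda$, and (8) follows.

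Call $\theta$ and $\theta'$ equivalent if they agree on all conditions

$$g_x(y;\cdot)\le e^\ell,\qquad x\in\mathcal X,\quad y\in E,\quad \ell\in N^{-1}\mathbb Z\cap[-N,2N^2].$$

These conditions come from one definable family, indexed by $(x,y,\epsilon,e^\ell)$. There are at most a constant times $N^{d+6}$ of them. Hence there are at most a constant times $N^{k(d+6)}$ equivalence classes. Let $\Theta'$ contain one element of $\Theta_\xi$ from each class that meets $\Theta_\xi$.

Suppose $T(z;\theta)<t\le N$. Since $g_x\ge\epsilon$, (8) shows that each $\log g_x(z_i;\theta)$ lies in $[-N,2N^2]$. The representative $\theta'$ of $\theta$ therefore satisfies

$$\log g_x(z_i;\theta')\le\log g_x(z_i;\theta)+1/N$$

for all $x$ and $i$. Applying (8) to $\theta'$ and to $\theta$ gives $T(z;\theta')\le t+3$. ∎

## Appendix D. Proof for Theorem 2

**Step 1: the model.** Fix a prime $q\ge(500e)^2$ and put $M=500m$. Choose $a_1,\dots,a_M\in\mathbb F_q^{2m}$ such that any $m$ of them are linearly independent. This can be done greedily, since each new vector must avoid at most $\binom M{m}q^{m-1}<q^{2m}$ points. Put $a_0=0$.

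Let $Z=(X,Y)\in\{0,\dots,M\}\times\mathbb F_q$ and $\Theta=\mathbb F_q^{2m}$. The only restriction is $Y=a_X^\top\theta$, and $\tau$ is constant with value $\xi$. Thus $\log|\Theta|=2m\log q$.

Put $s=\lceil6\sqrt m\rceil\le7\sqrt m$ and $\epsilon=4s/n\le1$. For $y\in\mathbb F_q^M$, set $y_0=0$ and define $F_y$ as follows. With probability $1-\epsilon$, $X=0$. Otherwise $X$ is uniform on $\{1,\dots,M\}$. In both cases $Y=y_X$.

Call $y$ *distant* if, for every $\theta$, the equality $y_x=a_x^\top\theta$ holds for fewer than $4m$ values $x\ge1$. A uniformly random $y$ fails to be distant with probability at most

$$q^{2m}\binom M{4m}q^{-4m}\le\big(q^{-2}(125e)^4\big)^m\le1/256 .$$

**Step 2: the oracle.** Let $y$ be distant. With $n$ observations, reject if at least $s$ of them have $X\ne0$ and the first $s$ of those are distinct points of the graph of $y$.

A null distribution charges fewer than $4m$ points of that graph with $X\neq0$. The probability of $s$ distinct draws among $4m$ points is largest when the points are equally likely. So the size is at most

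$$\exp\{-s(s-1)/(8m)\}\le e^{-30/8}<1/10 .$$

Under $F_y$, the number of observations with $X\ne0$ is binomial with mean $4s$. The Chernoff and birthday bounds give a type II error of at most

$$e^{-9s/8}+s^2/(2M)<1/10 .$$

Thus $n^*(F_y,\xi)\le n$.

**Step 3: a single test.** Compare two priors on $y$. The first is uniform. The second sets $y_x=a_x^\top\theta$ with $\theta$ uniform, and it produces only null distributions. Under both priors, the values of $y$ at any $m$ nonzero positions are independent and uniform.

The two distributions of the sample therefore coincide on the event that at most $m$ observations have $X\neq0$. Since $N\epsilon\le m/20$, this event has probability at least $19/20$. So the average power of $\phi$ under the first prior is at most $\alpha+1/20$. Distant $y$ have prior probability at least $255/256$, so one of them has power at most $\alpha+0.06$. ∎

## Appendix E. Proofs for Theorems 3 and 4

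*Proof of Theorem 3.* (i) In the definition of $d_\star$, it suffices to consider $E$ with $\log E$ bounded and Borel. Indeed, one can replace $E$ by $\epsilon+(1-\epsilon)\min\{E,K\}$, with $K$ large and $\epsilon$ small, and then by a Borel minorant. For such $E$, inequality (4) gives

$$nT_N(\xi)/N\ge\mathbb E_{F_N}\log E .$$

The right side converges almost surely to $\mathbb E_F\log E$. Now take a sequence of such $E$ that approaches the supremum.

(ii) The size bound follows from Proposition 1. Let $-\beta$ be the right side of the claimed inequality. There is nothing to prove if $\beta=0$, so fix $0<\beta_1<\beta_2<\beta_3<\beta$.

Choose $\eta'>\eta$, $\epsilon>0$, and an infinite set $S$ of sample sizes such that, for all $n\in S$,

$$a_n\le e^{-n\eta'},\qquad\mathbb E_F[1-\phi_n]\le e^{-n\beta_3},\qquad(1-4\epsilon)n\eta'-\log2>n\eta .$$

**Step 1.** For $G\in\mathcal P_\xi$, data processing gives $nD(F_N\|G)\ge n\eta'\,\mathbb E_{F_N}\phi_n-\log2$. Therefore

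$$T_N(\xi)<N\eta\quad\Longrightarrow\quad\mathbb E_{F_N}\phi_n<1-4\epsilon\ \text{ for all }n\in S.\tag{9}$$

**Step 2.** Let $\mathcal Q=\{Q:D(Q\|F)\le\beta_1\}$. For $Q\in\mathcal Q$,

$$\mathbb E_Q[1-\phi_n]\le Q^n\Big[\log\frac{dQ^n}{dF^n}>n\beta_2\Big]+e^{n\beta_2}\,\mathbb E_F[1-\phi_n].$$

By the law of large numbers, this tends to zero along $S$.

**Step 3.** Put $K_n=(n\beta_1+\log2)/\epsilon$. Bounded continuous functions are dense in $L^1(F^n)$, so there is a continuous $g_n:\mathcal Z^n\to[0,1]$ with

$$\mathbb E_Fe^{K_n|\phi_n-g_n|}\le2 .$$

By (4), $\mathbb E_Q|\phi_n-g_n|\le\epsilon$ for every $Q\in\mathcal Q$. Together with Step 2, this shows that the weakly open sets

$$O_n=\{Q:\mathbb E_Qg_n>1-2\epsilon\},\qquad n\in S,$$

cover the compact set $\mathcal Q$. Take a finite subcover. By Sanov's theorem, $F_N$ lies outside it with probability at most $e^{-N\beta_1+o(N)}$.

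If $F_N\in O_n$ and $T_N(\xi)<N\eta$, then (9) gives $\mathbb E_{F_N}|\phi_n-g_n|>2\epsilon$. For large $N$, this implies $\mathsf U_N(|\phi_n-g_n|)>\epsilon$. By (5) with $s=K_n$, the last event has probability at most $e^{-n\beta_1\lfloor N/n\rfloor}$.

Summing over the finite subcover gives $\mathbb P_F[T_N(\xi)<N\eta]\le e^{-N\beta_1+o(N)}$. Let $\beta_1\uparrow\beta$. ∎

*Proof of Theorem 4.* If $\sigma>0$, then given $X$, the outcome $Y$ is uniform on two distinct points. The test that rejects when four observations all satisfy $Y=f(X)$ therefore has size at most $1/16$. Its power at $F_f$ is one.

Now draw $f$ from Wiener measure. Let $G_{f,\sigma}$ be the distribution in (3) with $g=f$ and $X$ uniform. Almost surely $X_1,\dots,X_N$ are distinct and positive, and then $(f(X_1),\dots,f(X_N))$ has a nondegenerate Gaussian distribution. Translation is continuous in total variation for such a distribution. By dominated convergence, the mixture of $G_{f,\sigma}^N$ over $f$ converges in total variation to the mixture of $F_f^N$ as $\sigma\downarrow0$.

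It follows that the Wiener average of $\mathbb E_{F_f}\phi_N$ is at most $\alpha$ for each $N$. By Fatou's lemma, the average of $\liminf_N\mathbb E_{F_f}\phi_N$ is also at most $\alpha$. Some $f$ therefore has the stated property. ∎
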